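# On the Least Harmful State Constellation for the Dirty Paper Channel with Discrete Fast Fading at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoding an interferer that uses $m$ equiprobable symbols costs $\log m$ bits, whatever the shape of its constellation. We ask whether the shape matters once the transmitter knows the interference, and which shape costs the least. We study the "writing on fast fading dirt" channel with fading that takes $M$ values and is known only at the receiver. The constellation is held fixed while the state-to-noise and input-to-state power ratios both tend to infinity. For $M\ge3$ equiprobable fading values in almost every position, $m$-PAM costs exactly $(1-1/M)\log m$ bits, and no $m$-point constellation costs more. The best equiprobable constellation costs only $\frac12\log m+\Theta((\log m)^{(M-3)/(M-2)})$ bits. For every finite fading law whose masses are all below $1/2$, the cross-ratios of the fading values decide whether the factor $1/2$ can be approached and, if it can, give the exponent of the second term. We also find, to within an absolute constant, the largest gap between capacity and state decoding over all placements of the state and fading values. For equiprobable fading it is $\frac12\log^+(m/M)$.

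## Introduction

A transmitter that knows the interference and the gain with which it reaches the receiver can cancel it at no cost [1]. When the gain fades and the transmitter cannot track it, this guarantee is lost. Rini and Shamai [2] observed that practical interferers use finite constellations, so that the receiver may decode the interference instead. They gave conditions under which this is close to optimal.

At high SNR, the price of state decoding depends on the constellation only through its entropy. The constellation, however, is a design choice, and the same network often controls both the interferer and the user it disturbs. It is thus natural to ask which constellation of a given size does the least harm. We show that, for almost every discrete fading, PAM is as harmful as a constellation can be, and we determine how much better one can do.

**Literature Review:** The "Writing on Fast Fading Dirt" (WFFD) channel is a Gel'fand-Pinsker (GP) channel [3], and decoding its state is a case of state amplification [4]. For a Gaussian state, approximate capacity is known for several classes of fading [5], building on [6]. Discrete states are treated in [7] without fading and in [2] with fading. In all these works the state distribution is given.

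Our constellations use the monomial construction of real interference alignment [8]. The sensitivity of high-SNR capacity to the rationality of channel gains goes back to [9]. Our outer bounds are related to the sum-difference inequalities of Katz and Tao [10], recently studied by Tao [11] for boundedly many rational slopes. For a transcendental $\theta$, the least value of $\log(|B+\theta B|/|B|)$ over sets of a given size has order $\sqrt{\log|B|}$: the construction is due to Konyagin and Łaba [12] and the lower bound to Conlon and Lim [13]. Cross-ratios play a role similar to ours in the counting of similar copies of a pattern [14].

**Contributions:** We consider fading known only at the receiver, in the regime where the state is far above the noise and far below the input. We find capacity to within a vanishing term. For fading with finitely many values we then determine:

- the exact rate loss caused by any given constellation, for almost all fading values;
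- when no fading value has probability $1/2$ or more, exactly which fading laws allow a loss of $(\frac12+o(1))\log m$ with $m$ equiprobable points, and the order of the second term for each such law;
- for arbitrary fading probabilities, the worst-case suboptimality of state decoding to within an absolute constant.

**Organization:** Sec. I defines the model and Sec. II collects the results we use. Sec. III treats a given constellation, Sec. IV the best constellation, and Sec. V the largest gap from state decoding. Sec. VI concludes. All proofs are given in full in the appendices.

## I. Channel Model

The output of the WFFD channel is
$$Y_i=X_i+cA_iS_i+Z_i,\qquad i=1,\dots,N,$$
where $S^N$, $A^N$ and $Z^N$ are independent iid sequences and $Z\sim\mathcal N(0,1)$. The transmitter knows $S^N$ non-causally and satisfies $\sum_i\mathbb E[X_i^2]\le NP$. The receiver knows $A^N$. This is the model with Receiver Channel Side Information (WFFD-RCSI) of [2], and we denote its capacity by $\mathcal C$.

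The state takes values in a *constellation* $\mathcal S\subset\mathbb R$ of at most $m$ points, $m\ge2$. By $m$-PAM we mean the uniform law on $m$ equally spaced points. Unless stated otherwise, $A$ takes $M\ge2$ distinct values $a_1,\dots,a_M$ with probabilities $p_1\ge\dots\ge p_M>0$. "Almost all fading values" refers to Lebesgue measure on $(a_1,\dots,a_M)$. Logarithms are in base 2, and $\log^+=\max\{\log,0\}$.

We study the limit
$$c\to\infty,\qquad P/c^2\to\infty,\qquad P_S\text{ and }P_A\text{ fixed},\tag{1}$$
and define the *loss* caused by the state as
$$\mathcal L=\lim\left[\tfrac12\log(1+P)-\mathcal C\right].$$
Th. 1 shows that this limit exists. Statements about large $m$ concern $\mathcal L$, so the limit (1) is always taken first.

## II. Related Results

• **GP channel:** By [3],
$$\mathcal C=\sup\ I(U;Y|A)-I(U;S),\tag{2}$$
over $P_{U,X|S}$ with $\mathbb E[X^2]\le P$. One may take $X$ to be a function of $(U,S)$.

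• **State decoding:** The choice $U=(X,S)$ gives the rate [4]
$$R^{\rm SD}=\sup_{P_{X|S}}I(X,S;Y|A)-H(S).$$
According to [2, Th. 2], this is within 6 bits of $\mathcal C$ when $P,c^2>1$ and $|i-ca(s-s')|>1/2$ for all fading values $a$, all $s\ne s'$ and all integers $|i|\le2\lfloor\sqrt P\rfloor$. Every real number is within $1/2$ of an integer, so this condition forces $c|a(s-s')|>2\lfloor\sqrt P\rfloor$. It therefore concerns a state stronger than the input and does not cover (1).

• **Entropy of sums:** Let $\xi,\zeta,\chi$ be finitely supported real random variables. The Ruzsa distance is
$$d(\xi,\zeta)=H(\xi'-\zeta')-\tfrac12H(\xi)-\tfrac12H(\zeta),$$
where $\xi',\zeta'$ are independent copies of $\xi,\zeta$. We use the following facts; see [15], [16] and [11, Sec. 2].

- (E1) $d(\xi,\zeta)\ge\frac12|H(\xi)-H(\zeta)|$.
- (E2) If $\chi$ is independent of the pair $(\xi,\zeta)$, then $H(\xi-\zeta)\le H(\xi-\chi)+H(\chi-\zeta)-H(\chi)$ [15, Lem. 1.1]. In particular, $d$ satisfies the triangle inequality.
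- (E3) If $\xi,\zeta,\chi$ are independent, then $H(\xi+\zeta+\chi)\le H(\xi+\zeta)+H(\xi+\chi)-H(\xi)$.
- (E4) $d(\xi,\zeta)\ge\kappa_0\min\{1,H(\xi)\}$ for an absolute constant $\kappa_0>0$.

The last fact follows from [15, Prop. 1.3]: if $d(\xi,\zeta)$ is below an absolute constant, then $\xi$ is within distance $12\,d(\xi,\zeta)$ of the uniform law on a finite subgroup. In $\mathbb R$ that subgroup is $\{0\}$, and $d(\xi,0)=H(\xi)/2$.

• **Szemerédi-Trotter theorem [17]:** Given $L$ distinct lines in $\mathbb R^2$ and $i\ge2$, the number of points lying on at least $i$ of them is $O(L^2/i^3+L/i)$, with an absolute constant.

## III. WFFD-RCSI Channel with a Given Constellation

Suppose that the transmitter adds an offset $c\,x(S)$ to its codeword. When $A=a_j$, the receiver faces the interference $c(x(S)+a_jS)$. It need not tell apart two states for which this quantity is the same, so each such collision saves rate. The offsets must be chosen without knowing $j$.

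Let the offsets also depend on a finite-valued auxiliary variable $U$, and define
$$T_j=x_U(S)+a_jS,\qquad \Gamma=\sup\sum_jp_jH(S|U,T_j).\tag{3}$$
The supremum is over $P_{U|S}$ and maps $x_u:\mathcal S\to\mathbb R$. Translating or rescaling $\mathcal S$ does not change $\Gamma$, so no normalization of the state is needed. The next theorem shows that collisions account for the whole gain over state decoding.

**Theorem 1. Capacity at high SNR.** In the limit (1),
$$R^{\rm SD}=\tfrac12\log(1+P)-H(S)+o(1),\qquad \mathcal C=R^{\rm SD}+\Gamma+o(1).$$
This also holds for any $A$ with finite variance and finitely many atoms, with the sum in (3) taken over the atoms.

*Proof:* See App. A. ∎

Thus, when the fading has no atoms, state decoding is asymptotically optimal and the shape of the constellation is irrelevant. This is why we focus on discrete fading, for which
$$\mathcal L=H(S)-\Gamma=\inf\Big\{I(U;S)+\sum_jp_jH(T_j|U)\Big\}.\tag{4}$$

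The choice $x(s)=-a_1s$ cancels the state when the most likely fading value occurs and leaves it to be decoded otherwise. Often nothing better is possible.

**Theorem 2. Exact loss of a given constellation.** Every state satisfies $\mathcal L\le(1-p_1)H(S)$. Equality holds in each of the following cases:

- (a) $p_1\ge1/2$;
- (b) the differences $a_2-a_1,\dots,a_M-a_1$ are linearly independent over a subfield of $\mathbb R$ that contains a translated and rescaled copy of $\mathcal S$.

*Proof:* See App. B. ∎

The field generated by $\mathcal S$ is countable, so for each constellation (b) holds for almost all fading values. For $m$-PAM the field can be taken to be $\mathbb Q$. Hence, for almost all fading values and every $m$,
$$\mathcal L(m\text{-PAM})=(1-p_1)\log m,$$
which is the largest loss that any $m$-point state can cause.

## IV. The Least Harmful Constellation

We now fix the fading and choose the constellation. By Th. 2(a), the shape matters only if $p_1<1/2$, which implies $M\ge3$. Define
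$$\lambda=\frac{a_3-a_2}{a_3-a_1},\qquad t_j=\lambda\,\frac{a_j-a_1}{a_j-a_2}\quad(3\le j\le M).$$
Then $t_3=1$, and $t_4,\dots,t_M$ are cross-ratios of the fading values. Let $K=\mathbb Q(t_4,\dots,t_M)$, and let $k$ be the transcendence degree of $K$ over $\mathbb Q$.

To see why these quantities appear, put $F=T_1$ and $G=T_2/\lambda$. Direct substitution gives
$$S=\frac{F-\lambda G}{a_1-a_2},\qquad T_j=\frac{a_j-a_2}{a_1-a_2}\,(F-t_jG)\quad(j\ge3).\tag{5}$$
We want $F$, $G$ and every $F-t_jG$ to take few values, while $F-\lambda G$ takes many. This suggests drawing $F$ and $G$ from a subset of $K$ that is nearly closed under subtraction and under multiplication by the $t_j$. If $\lambda\notin K$, different pairs $(F,G)$ then give different states.

**Theorem 3. Least loss for a given fading.** Let $p_1<1/2$. There are constants $\kappa_1,\kappa_2>0$, depending only on $P_A$, such that the following hold for all $m\ge2$.

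(i) Every state on at most $m$ points satisfies
$$\mathcal L\ge\Big(\tfrac12+\kappa_1(\log m)^{-1/(k+1)}\Big)H(S).$$

(ii) If $\lambda\notin K$, some equiprobable $m$-point state satisfies
$$\mathcal L\le\tfrac12\log m+\kappa_2(\log m)^{k/(k+1)}.$$

(iii) If $\lambda\in K$, every finitely supported state satisfies $\mathcal L\ge(\frac12+\kappa_1)H(S)$.

*Proof:* See App. C. ∎

Let $\mathcal L^*(m)$ be the infimum of the loss over equiprobable $m$-point states. Under the assumption of Th. 3, $\mathcal L^*(m)/\log m\to1/2$ if and only if $\lambda\notin K$, and in that case
$$\mathcal L^*(m)=\tfrac12\log m+\Theta\big((\log m)^{k/(k+1)}\big).\tag{6}$$
For almost all fading values, $\lambda,t_4,\dots,t_M$ are algebraically independent, so (6) holds with $k=M-3$. Equally spaced fading values fall under (iii). For rational fading values, (iii) is essentially contained in [11, Th. 1.3], and our proof of this part follows the same plan.

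As an example, take three equiprobable fading values with $\lambda$ irrational, and $m=64$. State decoding loses 6 bits. With 64-PAM, the best scheme loses exactly 4 bits by Th. 2. Now take $\mathcal S=\{f-\lambda g: f,g\in\{0,\dots,7\}\}$, a square grid projected onto a line. With $U$ constant, (5) gives $H(T_1)=H(T_2)=3$ and $H(T_3)\le\log15$, so this constellation loses less than $10/3$ bits.

If the receiver does not know the fading (the WFFD-NCSI of [2]), capacity lies between $\mathcal C-H(A)$ and $\mathcal C$, because $I(U;Y)\ge I(U;Y,A)-H(A)$. Th. 2 and Th. 3 therefore describe that model too, to within $H(A)$ bits.

## V. The Largest Gap from State Decoding

The constants in Th. 3 depend on the fading law, so that theorem does not say how many fading values it takes to make state decoding a safe choice. The next result is uniform in all parameters. Define
$$\bar\Gamma=\max_{1\le J\le m}\Big\{\frac{p_1}2\log(mJ)+\sum_{j=2}^M\frac{p_j}2\log^+\frac m{\max\{j,J\}}\Big\},\tag{7}$$
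where $J$ is real. This quantity depends only on $m$ and the fading probabilities.

**Theorem 4. Worst-case gap from state decoding.** There is an absolute constant $\kappa_3$ such that, for all $m$, $M$ and $p_1\ge\dots\ge p_M$:

- (i) $\Gamma\le\bar\Gamma+\kappa_3$ for every state on at most $m$ points and all fading values;
- (ii) $\Gamma\ge\bar\Gamma-3$ for $m$-PAM and suitable fading values.

For equiprobable fading, both statements hold with $\frac12\log^+(m/M)$ in place of $\bar\Gamma$.

*Proof:* See App. D. ∎

For equiprobable fading in the limit (1), state decoding is therefore within a bounded gap of capacity for all supports exactly when $m/M$ is bounded. Part (ii) also shows that the exceptional fading values left out of Th. 2 matter: for some of them PAM is, to within a constant, the least harmful equiprobable constellation.

## VI. Conclusions

With discrete fading and at high SNR, the harm done by an interferer known at the transmitter depends on the arithmetic of its constellation. For $M\ge3$ equiprobable fading values in almost every position, PAM costs a fraction $1-1/M$ of its entropy. A large constellation matched to the fading costs one half, plus a lower-order term whose order we have determined. State decoding stays within a constant of capacity as long as the constellation has no more points than there are equiprobable fading values.

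Two questions are left open. The convergence in Th. 1 is not claimed to be uniform in the constellation, so we do not know the best constellation when $m$ grows with the SNR. When $\lambda\in K$, we have not determined the best coefficient of $\log m$, which is a sum-difference problem of the type studied in [10], [11].

## Appendix A. Proof of Th. 1

We allow $A$ to have a non-atomic part and let $a_j$ denote its atoms. Put $\sigma^2=\mathbb E[A^2S^2]$. An independent Gaussian input and the Gaussian maximum entropy bound give
$$\tfrac12\log(1+P)\le\sup_{P_{X|S}}I(X,S;Y|A)\le\tfrac12\log\big(1+(\sqrt P+c\sigma)^2\big).$$
This proves the claim on $R^{\rm SD}$.

• **Inner bound:** Fix $U$ and the maps $x_u$. Send $X=X_0+c\,x_U(S)$, where $X_0\sim\mathcal N(0,P_0)$ is independent of $(U,S)$ and
$$P_0=P-c^2\,\mathbb E[x_U(S)^2]=(1-o(1))P.$$
Use $(U,X_0)$ as the auxiliary variable in (2), and let $T=x_U(S)+AS$. Writing $\mathrm h$ for differential entropy,
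$$\mathrm h(Y|A)\ge\mathrm h(X_0+Z),\qquad \mathrm h(Y|U,X_0,A)\le\mathrm h(Z)+H(T|U,A).$$
For each $u$, the map $s\mapsto x_u(s)+as$ is injective for all but finitely many $a$. Hence $H(T|U,A)=H(S|U)-\sum_jp_jH(S|U,T_j)$. Since $I(U,X_0;S)=I(U;S)$, we obtain
$$\mathcal C\ge\tfrac12\log(1+P_0)-H(S)+\sum_jp_jH(S|U,T_j).$$
Take the limit (1) and then the supremum in (3).

• **Outer bound:** Take any $U$ in (2), with $X=c\,x_U(S)$. As in [2], the chain rule gives
$$I(U;Y|A)-I(U;S)=I(X,S;Y|A)-H(S)+H(S|U,A,Y).$$
It suffices to show that $H(S|U,A,Y)\le\Gamma+o(1)$, uniformly in $U$ and the maps $x_u$.

To each set $\tau$ of triples $(s,s',j)$ associate the linear system
$$x(s)+a_js=x(s')+a_js',\qquad(s,s',j)\in\tau,$$
in the unknown $x\in\mathbb R^{\mathcal S}$. The range of a linear map is closed, so the residual of an inconsistent system is bounded away from zero. There are finitely many sets $\tau$. Hence there is $\eta>0$ such that any of these systems that can be satisfied to within $\eta$ has an exact solution $\tilde x_\tau$.

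Let $\tau(u)$ be the set of triples that $x_u$ satisfies to within $\eta$. Define $\tilde T=\tilde x_{\tau(U)}(S)+AS$ if $A$ is an atom, and $\tilde T=S$ otherwise.

Let $\hat S$ minimize $|Y-c(x_U(s)+As)|$ over $s$. When $|Z|\le\sqrt c$,
$$|x_U(\hat S)-x_U(S)+A(\hat S-S)|\le2/\sqrt c.\tag{8}$$
Assume that (8) holds and that $2/\sqrt c\le\eta$.

- If $A=a_j$, then $(\hat S,S,j)\in\tau(U)$, so $\hat S$ yields the correct value of $\tilde T$.
- If $A$ is not an atom and $\hat S\ne S$, then $A$ lies in one of at most $m^2$ intervals of length $O(1/\sqrt c)$ determined by $U$. The probability of this event vanishes uniformly, because $A$ is independent of $U$ and its non-atomic part has a uniformly continuous distribution function.

Given $(U,A)$, the variable $\tilde T$ takes at most $m$ values, so Fano's inequality gives $H(\tilde T|U,A,Y)=o(1)$ uniformly. Therefore
$$H(S|U,A,Y)\le H(S|\tau(U),A,\tilde T)+o(1)\le\Gamma+o(1),$$
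where the last step uses the finite-valued variable $\tau(U)$ in (3). ∎

## Appendix B. Proof of Th. 2

The following convention applies to the outer bounds in Apps. B–D. We fix a value $u$, condition on $U=u$, and drop it from the notation. We write
$$h=H(S)\le\log m,\qquad g_j=H(S|T_j)=h-H(T_j).$$
Any two of the $T_j$ determine $S$, so
$$H(T_i)+H(T_j)\ge h,\quad\text{that is,}\quad g_i+g_j\le h\qquad(i\ne j).\tag{9}$$

The choice $x(s)=-a_1s$ with $U$ constant proves the first claim of the theorem. For equality it suffices to show that $\sum_jp_jg_j\le p_1h$ and to average over $u$.

• **Case (a):** By (9), $\sum_jp_jg_j\le p_1g_1+(1-p_1)(h-g_1)\le p_1h$.

• **Case (b):** We may assume that $\mathcal S$ lies in the given field. Draw $S_0$ from the law of $S$. For $j=1,\dots,M$, draw $S_j$ from the law of $S$ given $T_j=x(S_{j-1})+a_jS_{j-1}$. Every $S_j$ has the law of $S$, and
$$H(S_1,\dots,S_M|S_0)=\sum_jg_j.$$
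Put $D_j=S_j-S_{j-1}$. Then $x(S_j)-x(S_{j-1})=-a_jD_j$, and summing gives
$$x(S_M)-x(S_0)+a_1(S_M-S_0)=-\sum_{j\ge2}(a_j-a_1)D_j.$$
By linear independence, $(S_0,S_M)$ determines $D_2,\dots,D_M$, and hence the whole path. Thus $\sum_jg_j=H(S_M|S_0)\le h$, and so $\sum_jp_jg_j\le p_1h$. ∎

## Appendix C. Proof of Th. 3

Put $\ell=\log m\ge1$. Choose a transcendence basis $\theta_1,\dots,\theta_k$ of $K$ among $t_4,\dots,t_M$, and write $\theta^\alpha=\prod_i\theta_i^{\alpha_i}$. Implied constants depend only on $P_A$.

• **The constellation of part (ii):** Let $\omega_1,\dots,\omega_\nu$ be a basis of $K$ over $\mathbb Q(\theta)$. Choose a nonzero $q\in\mathbb Z[\theta]$ such that every $qt_j\omega_l$ is a $\mathbb Z[\theta]$-combination of this basis. Set
$$D=\lceil\ell^{1/(k+1)}\rceil,\qquad n=\nu D^k,\qquad Q=\lceil m^{1/(2n)}\rceil.$$
Let $B$ consist of all combinations of the $n$ numbers $\theta^\alpha\omega_l$, $\alpha\in\{0,\dots,D-1\}^k$, with coefficients in $\{0,\dots,Q-1\}$. Then $|B|=Q^n\ge\sqrt m$.

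For an integer $b\ge1$ independent of $m$, each element of $q(B-t_jB)$ is a combination of the $\theta^\alpha\omega_l$, $\alpha\in\{0,\dots,D+b-1\}^k$, with integer coefficients of modulus at most $bQ$. Since $\log Q\le\ell/(2n)+1$,
$$\log|B|\le\log|B-t_jB|\le\nu(D+b)^k\log(3bQ)\le\frac\ell2+O\Big(\frac\ell D+D^k\Big).\tag{10}$$
The error term is $O(\ell^{k/(k+1)})$.

Let $(F,G)$ be uniform on any $m$ elements of $B\times B$, and put $S=(F-\lambda G)/(a_1-a_2)$. Because $B\subset K$ and $\lambda\notin K$, the $m$ values of $S$ are distinct. We may therefore define $x(S)=F-a_1S$, which gives $T_1=F$ and $T_2=\lambda G$. By (5), every $H(T_j)$ is at most the right side of (10). Part (ii) follows from (4) with $U$ constant.

• **A bound on sums of dilates:** For a finitely supported real $V$ with an independent copy $V'$, let
$$\rho_V(t)=H(V'-tV)-H(V).$$
For $t\ne0$ this equals $d(V,tV)$. We need a counterpart of the bound of [13] for entropy and for $k$ dilates. Its first step is the fibring inequality of [15, Prop. 1.4], applied coordinate by coordinate.

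**Lemma 5.** Let $\theta_1,\dots,\theta_k$ be algebraically independent reals, $k\ge0$, and let $\rho=\max\{\rho_V(1),\rho_V(\theta_1),\dots,\rho_V(\theta_k)\}$. Then
$$\rho\ge\kappa\min\{H(V),H(V)^{k/(k+1)}\},$$
where $\kappa>0$ depends only on $k$.

*Proof:* For $k=0$ this is (E4), so let $k\ge1$. Take a basis of the $\mathbb Q(\theta)$-span of the support of $V$, scaled so that all coordinates of the support lie in $\mathbb Z[\theta]$. Let $\Lambda\subset\mathbb R$ be the group generated by this basis. There is a unique expansion
$$V=\sum_{\alpha\in\mathbb Z^k}\theta^\alpha V_\alpha,\qquad V_\alpha\in\Lambda,$$
in which only finitely many $V_\alpha$ are not identically zero. Multiplication by $\theta^\beta$ shifts the index by $\beta$.

Order $\mathbb Z^k$ lexicographically; this order is invariant under shifts. For $v$ in the support of $V$, let $\xi_{v,\alpha}$ have the law of $V_\alpha$ given $V_{<\alpha}=v_{<\alpha}$. Put
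$$w_v(\alpha)=H(\xi_{v,\alpha}),\qquad w(\alpha)=\mathbb E\,w_V(\alpha),$$
so that $\sum_\alpha w(\alpha)=H(V)$. By the chain rule, and since conditioning reduces entropy,
$$H(V'-\theta^\beta V)\ge\sum_\alpha H(V'_\alpha-V_{\alpha-\beta}\,|\,V'_{<\alpha},V_{<\alpha-\beta}).$$
Subtracting $H(V)=\frac12\sum_\alpha(w(\alpha)+w(\alpha-\beta))$ gives
$$\rho_V(\theta^\beta)\ge\sum_\alpha\mathbb E\,d(\xi_{V',\alpha},\xi_{V,\alpha-\beta}).\tag{11}$$

For a unit vector $\beta=e_i$, (11), (E1) and Jensen's inequality give
$$\sum_\alpha|w(\alpha)-w(\alpha-e_i)|\le2\rho.\tag{12}$$
For $\beta=0$ they give $\sum_\alpha\mathbb E|w(\alpha)-w_V(\alpha)|\le2\rho$, while (11) and (E4) give $\sum_\alpha\mathbb E\min\{1,w_V(\alpha)\}\le\rho/\kappa_0$. Hence
$$\sum_\alpha\min\{1,w(\alpha)\}\le\kappa'\rho,\qquad\kappa'=2+1/\kappa_0.\tag{13}$$

Let $\mathcal E=\{\alpha:w(\alpha)>1\}$. If $\mathcal E$ is empty, (13) reads $H(V)\le\kappa'\rho$ and we are done. Otherwise $1\le|\mathcal E|\le\kappa'\rho$. Put $r=\lceil(2|\mathcal E|)^{1/k}\rceil$.

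The average of $\sum_{\alpha\in\mathcal E}w(\alpha-\beta)$ over $\beta\in\{0,\dots,r-1\}^k$ is at most $|\mathcal E|H(V)/r^k\le H(V)/2$. For each such $\beta$, (12) gives $\sum_\alpha|w(\alpha)-w(\alpha-\beta)|\le2kr\rho$. Using (13) for the indices outside $\mathcal E$, we get
$$H(V)\le\kappa'\rho+\tfrac12H(V)+2kr\rho.$$
Since $1\le r\le2(2\kappa'\rho)^{1/k}$, the entropy $H(V)$ is at most $\rho^{1+1/k}$ times a constant that depends only on $k$. ∎

• **Reduction of the outer bounds:** Fix $u$ as in App. B, and put
$$\delta_j=H(T_j)-h/2,\qquad\delta=\sum_jp_j\delta_j,\qquad\Delta=\max_j\delta_j.$$
By (9), $\delta_i+\delta_j\ge0$ for $i\ne j$, so $\Delta\ge0$. Let $\eta=\max\{0,-\min_j\delta_j\}$. If $\eta>0$, all but one of the $\delta_j$ are at least $\eta$. In either case, $\delta\ge(1-2p_1)\eta$. Also,
$$\delta+\eta=\sum_jp_j(\delta_j+\eta)\ge p_M\Delta.$$
Since $p_1<1/2$, it follows that $\Delta=O(\delta)$. We will prove
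$$h\,\ell^{-1/(k+1)}=O(\Delta),\qquad\text{and}\qquad h=O(\Delta)\ \text{ if }\lambda\in K.\tag{14}$$

These bounds give $\sum_jp_jH(T_j)\ge(\frac12+\epsilon)h$ for every $u$, with $\epsilon=\kappa_1\ell^{-1/(k+1)}$ and $\epsilon=\kappa_1$ respectively. We may take $\kappa_1\le1/2$. Restoring $U$ and averaging,
$$I(U;S)+\sum_jp_jH(T_j|U)\ge I(U;S)+(\tfrac12+\epsilon)H(S|U)\ge(\tfrac12+\epsilon)H(S).$$
By (4), parts (i) and (iii) thus follow from (14).

• **Passing to independent variables:** By (5), $H(F,G)=h$, and each of $F$, $G$ and $F-t_jG$ has entropy at most $h/2+\Delta$. The variables $F$ and $G$ may be dependent. We use a version of the entropic Balog-Szemerédi-Gowers argument of [16] in which one conditioning serves all $j$.

Draw $F_0$ from the law of $F$. Given $F_0$, draw $G_0$ and $G_1$ independently from $P_{G|F=F_0}$. Let $F_1$ be a conditionally independent copy of $F_0$ given $(G_0,G_1)$. All four pairs $(F_i,G_{i'})$ have the law of $(F,G)$, and
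$$H(F_0,G_0,F_1,G_1)=2(2h-H(F))-H(G_0,G_1)\ge2h-4\Delta.$$
With $W=(F_0,G_0)$, this gives
$$H(F_1|W)+H(G_1|W)\ge H(F_1,G_1|W)\ge h-4\Delta.\tag{15}$$
In particular, $H(G_1|W)\ge h/2-5\Delta$.

Given $W$, let $F'$ have the conditional law of $F_1$ and be independent of $G_1$. For $j\ge3$,
$$F'-t_jG_1=(F'-t_jG_0)-(F_0-t_jG_0)+(F_0-t_jG_1).$$
Each of the three brackets has the law of $F-t_jG$. The left side is determined by the triple of brackets, and also by the pair $(F',G_1)$. Since $t_j\ne0$, the triple and the pair together determine $(F',G_1,W)$, whose entropy is at least $2h-4\Delta$ by (15). Submodularity gives
$$H(F'-t_jG_1)\le3(h/2+\Delta)+(h+2\Delta)-(2h-4\Delta)=h/2+9\Delta.$$

Let $F^y$ and $G^y$ have the laws of $F_1$ and $G_1$ given $W=y$, and let $\mathbb E_y$ denote the average over the law of $W$. The last bound and (15) give
$$\mathbb E_y\,d(F^y,t_jG^y)\le11\Delta\qquad(j\ge3).\tag{16}$$
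Put $\rho_y=\max_{j\ge3}\rho_{G^y}(t_j)$. The triangle inequality gives $\rho_{G^y}(t_j)\le d(F^y,G^y)+d(F^y,t_jG^y)$. As $t_3=1$, (16) bounds both terms, so
$$\mathbb E_y\,\rho_y\le22M\Delta.\tag{17}$$

• **Part (i):** The numbers $1,\theta_1,\dots,\theta_k$ are among the $t_j$. Since $H(G^y)\le\ell$ and $\ell\ge1$, Lem. 5 gives $\rho_y\ge\kappa\,\ell^{-1/(k+1)}H(G^y)$. Averaging and using (17),
$$22M\Delta\ge\kappa\,\ell^{-1/(k+1)}(h/2-5\Delta).$$
This is the first claim in (14).

• **Part (iii):** As in [11, Prop. 2.1], $\rho_V$ is controlled under field operations. For $t,t'\ne0$, the triangle inequality gives
$$\rho_V(t/t')=d(t'V,tV)\le\rho_V(t)+\rho_V(t').$$
Next let $V,V',V''$ be iid and let $t,t'$ be any reals. Apply (E2) with $\xi=V'-tV$, $\zeta=-t'V$ and $\chi=-V''$, and then (E3):
$$\begin{aligned}H(V'-(t-t')V)&\le H(V'+V''-tV)+\rho_V(t')\\&\le H(V'+V'')+\rho_V(t)+\rho_V(t').\end{aligned}$$
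By (E3) again, $H(V'+V'')\le H(V'+V''-V)\le H(V)+2\rho_V(1)$. Hence
$$\rho_V(t-t')\le\rho_V(t)+\rho_V(t')+2\rho_V(1).$$

If $\lambda\in K$, then $\lambda$ is obtained from $1,t_4,\dots,t_M$ by a fixed sequence of subtractions and divisions. Thus $\rho_{G^y}(\lambda)=O(\rho_y)$.

Since $S$ determines $(F,G)$, (5) shows that $F_1-\lambda G_1$ determines $(F_1,G_1)$. Apply (E2) given $W=y$, with $\chi$ an independent copy of $G^y$:
$$H(F_1,G_1|W=y)\le d(F^y,G^y)+\tfrac12H(F^y)+\tfrac12H(G^y)+\rho_{G^y}(\lambda).$$
Averaging and using (15)–(17) gives $h-4\Delta\le h/2+O(\Delta)$. This is the second claim in (14). ∎

## Appendix D. Proof of Th. 4

All implied constants in this appendix are absolute. Fix $u$ as in App. B.

• **An incidence bound:** We first show that any $n\ge2$ of the fading values satisfy
$$\frac1n\sum_jg_j\le\frac12\log\Big(1+\frac mn\Big)+O(1),\tag{18}$$
where the sum runs over the chosen values.

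Represent each state $s$ of positive probability by the point $(s,x(s))$ in the plane. Each value of $T_j$ corresponds to a line of slope $-a_j$. Give this line a weight equal to the probability of that value, so that the total weight of all lines is $n$. Let $q_1(s)\ge\dots\ge q_n(s)$ be the weights of the $n$ lines through $(s,x(s))$. Then
$$\sum_jg_j=\sum_{i=1}^n\mathbb E\log\frac{q_i(S)}{P_S(S)}.\tag{19}$$

Two lines share at most one point, so $\sum_sq_1(s)q_2(s)\le n^2$. By Jensen's inequality, the terms $i=1,2$ of (19) add up to at most
$$h+2\log n\le\log(1+m/n)+3\log n.$$

Now fix $i\ge3$. The lines through a point have no other point in common, so $i\,(q_i(s)-P_S(s))\le1$. Hence $q_i(s)\le2P_S(s)$ whenever $q_i(s)>2/i$.

List the remaining states in order of decreasing $q_i(s)$, and let $q\le2/i$ be the value at the $r$-th. There are at most $n/q$ lines of weight at least $q$, and each of the first $r$ points lies on at least $i$ of them. By the Szemerédi-Trotter theorem,
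$$r=O\Big(\frac{n^2}{q^2i^3}+\frac n{qi}\Big)=O\Big(\frac{n^2}{q^2i^3}\Big),$$
where the second step uses $qi^2\le2n$. Thus $q=O(n\,i^{-3/2}r^{-1/2})$. Summing over $r\le m$,
$$\sum_sq_i(s)\le2+O\big((n/i)^{3/2}\sqrt{m/n}\big).$$
By Jensen's inequality, the $i$-th term of (19) is at most
$$\log\sum_sq_i(s)\le\tfrac12\log(1+m/n)+\tfrac32\log(n/i)+O(1).$$
Since $\sum_{i\le n}\log(n/i)\le n\log e$, adding all the terms proves (18).

• **Outer bound:** Sort the $g_j$ as $g_{(1)}\ge\dots\ge g_{(M)}$. The $p_j$ are non-increasing, so $\sum_jp_jg_j\le\sum_jp_jg_{(j)}$. Define $J\in[1,m]$ by
$$\tfrac12\log(mJ)=\max\{g_{(1)},\tfrac12\log m\}.$$
For $j\ge2$ we have $g_{(j)}\le\frac12\log(m/J)$. This follows from (9) if $J>1$, and from $g_{(j)}\le g_{(1)}$ if $J=1$. Applying (18) to the $j$ largest of the $g_i$ also gives $g_{(j)}\le\frac12\log^+(m/j)+O(1)$.

Together these bounds give $\sum_jp_jg_j\le\bar\Gamma+O(1)$. Averaging over $u$ proves (i).

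• **Inner bound:** We use an integer grid, the classical extremal example for point-line incidences. Let $J$ attain the maximum in (7), let $U$ be constant, and let $S$ be uniform on $\{0,\dots,m-1\}$. Put
$$Q=\lceil\sqrt{mJ}\rceil,\qquad Q'=\lceil m/Q\rceil,$$
so that $Q'\le Q\le m$ and $QQ'\le2m$. Write $S=QS_1+S_0$ with $0\le S_0<Q$ and $0\le S_1<Q'$, and set $x(S)=-S_1$.

Take $a_1=0$. Then $T_1$ takes at most $Q'\le2\sqrt{m/J}$ values, so $g_1\ge\frac12\log(mJ)-1$.

For coprime positive integers $b,b'$, consider the fading value $a=b/(b'+Qb)$. Distinct pairs give distinct nonzero values, and
$$(b'+Qb)(x(S)+aS)=bS_0-b'S_1$$
takes at most $bQ+b'Q'$ values.

For $j=2,\dots,M$ in turn, put $y_j=4\sqrt{m\max\{j,J\}}\ge Q$. The number of pairs of positive integers with $b\le y_j/Q$ and $b'\le y_j/Q'$ is at least $y_j^2/(4QQ')\ge2j$. At least half of them are coprime, because the reciprocal squares of the primes sum to less than $1/2$. Choose a coprime pair not used before, and let $a_j$ be the corresponding fading value. Then $H(T_j)\le\log(2y_j)$. Since also $g_j\ge0$,
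$$g_j\ge\tfrac12\log^+\frac m{\max\{j,J\}}-3.$$
Summing with weights $p_j$ proves (ii).

For equiprobable fading, the outer bound is (18) with $n=M$. The inner bound follows from (ii), because $J=1$ in (7) gives $\bar\Gamma\ge\frac12\log^+(m/M)$. ∎
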